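# Sketching Neural Tangent Kernels Below the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Known feature maps for the ReLU Neural Tangent Kernel (NTK) and its convolutional version (CNTK) use order $\epsilon^{-2}$ features to reach relative error $\epsilon$. We determine how far this can be reduced for a fixed architecture and images of unbounded size. Suppose that the receptive field of a pixel contains $R$ input values. At constant failure probability, the optimal dimension for the CNTK with global average pooling is $\epsilon^{-(1-1/R)}$ up to logarithmic factors, less than the square root of the known bound. For the fully connected NTK in fixed input dimension, polylogarithmic dimension suffices. We also find the trade-off with the failure probability $\delta$: among all feature maps for the NTK, and among maps that sum local features for the CNTK. Finally, maps of the latter kind cannot beat the exponent $2$ while remaining polynomial in $1/\delta$ and the number of channels.

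## 1 Introduction

The NTK of [JGH18] describes gradient descent on a fully connected net of infinite width, and the CNTK of [ADH+19] does the same for convolutional nets. Exact learning with these kernels requires a Gram matrix. For the CNTK with global average pooling, the usual computation of even one entry takes time quadratic in the number of pixels.

Zandieh [Zan21] proposed data-oblivious feature maps for both kernels, with relative error $\epsilon$, failure probability $\delta$, and stated dimension $s=O(\epsilon^{-2}\log\frac1\delta)$. His CNTK map spends $\widetilde O(\epsilon^{-6.7})$ time per pixel. Regression on $n$ transformed examples costs $O(s^2n)$, so the exponent of $\epsilon$ in $s$ matters. The exponent $2$ is the Monte Carlo rate, and one might expect it to be necessary once images are large. We show that it is not optimal for any fixed architecture, and we find the exponent that is.

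**Problem Definition.** An *$(\epsilon,\delta)$-map* of dimension $s$ for a kernel $\Theta$ is a random function $\Psi$ into $\mathbb R^s$ such that, for every pair $y,z$, including $y=z$,
$$\Pr\big[\,|\langle\Psi(y),\Psi(z)\rangle-\Theta(y,z)|\le\epsilon\,\Theta(y,z)\,\big]\ge1-\delta .$$
This is the guarantee in [Zan21]. We ask for the least $s$. For a convolutional net with $L$ layers, $q\times q$ filters and $c$ input channels, the answer depends on the size of the receptive field,
$$R:=c\,(L(q-1)+1)^2 .$$
We call a map on images *pooled* if it is a sum over pixels of positively homogeneous functions of their receptive fields. The CNTK Sketch of [Zan21], the gradient features of a ReLU net without biases, and Nyström features with fixed landmarks are all pooled.

### 1.1 Overview of Techniques and Contributions

The table gives the optimal dimension up to logarithmic factors (Theorems 1–3).

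| Kernel | Class of maps | Failure probability | Optimal dimension |
|---|---|---|---|
| NTK on $\mathbb R^d$ | all | any | $\min\{1/\delta,\ \epsilon^{-2(d-1)/(d+1)}\}$ |
| CNTK | all | constant | $\epsilon^{-(R-1)/R}$ |
| CNTK | all | $\delta\le\epsilon^2$ | $\epsilon^{-2(R-1)/(R+1)}$ |
| CNTK | pooled | any | $\min\{(\epsilon\delta)^{-(R-1)/R},\ \epsilon^{-2(R-1)/(R+1)}\}$ |

For the depth-3 architecture used on CIFAR-10 in [Zan21], with $3\times3$ filters, $R=147$. The exponent is then $146/147$ at constant failure probability and $73/37$ at small failure probability.

The upper bounds rest on a sparse factorization. We write the kernel between two receptive fields as a power series on a product of spheres. Each monomial is concentrated near its maximizer, up to signs. Grouping monomials by location and degree gives a feature vector with polylogarithmically many nonzero coordinates. Only $\widetilde O(\rho^{-(R-1)})$ coordinates belong to scales coarser than $\rho$, and the others carry squared norm $O(\rho)$. We keep the coarse coordinates and hash the rest into $s$ buckets. By sparsity, the mean absolute error is $\widetilde O(\rho/s)$, where a Gaussian projection would give $\rho/\sqrt s$. Mean absolute error survives pooling. Balancing $\rho^{-(R-1)}=s=\rho/\epsilon$ gives the exponent $1-1/R$.

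For the lower bounds, we place $N$ small tiles in an image and show that their Gram matrix has least eigenvalue $\Omega(N^{-1/(R-1)})$. A counting argument over the brightness of the tiles then applies to arbitrary nonlinear maps, even those that succeed with probability $1\%$.

The results are asymptotic. The constants and the powers of the logarithms grow quickly with the architecture, and we make no practical claim. Theorem 4 shows that, for pooled maps, superpolynomial dependence on the architecture is unavoidable. We leave open the CNTK dimension of non-pooled maps when $\epsilon^2\ll\delta\ll1$.

### 1.2 Related Work

The closest results are those of [Zan21] and their extensions [ZHA+21, HZL+22], whose dimension bounds have exponent at least $2$. Random Fourier features [RR07] have the same rate. Mahabadi, Silwal and Wagner [MSW26] recently computed them in near-linear time. They also gave a nearly matching lower bound for the Gaussian kernel, which assumes $\delta\le\epsilon^4$ and uses Alon's rank bound [Alo09]. Our small-$\delta$ lower bound is a rank argument of this type. Quasi-Monte Carlo features [ASYM16] can improve the rate for smooth kernels in low dimension. Our small-$\delta$ bound shows that no deterministic map attains the first two rows of the table at constant $\delta$.

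Sparse multiscale factorizations are known for Green's functions of elliptic operators [SSO21] and for isotropic kernels on the sphere [BD22]. The CNTK belongs to neither class, and it is singular whenever parts of two receptive fields are proportional. Our factorization starts instead from a monomial expansion, as used for compositional kernels in [DFGS17].

The hashing estimate is the Count-Min bound of [CM05]; see also feature hashing [WDL+09]. Storing coarse levels exactly and hashing fine ones is the design of the multiresolution encoding in [MESK22]. Exponents of the form $D/(D+1)$ are familiar from entropy bounds for Sobolev classes [BS67]. Dimension-dependent exponents also occur for subspace sketches [LLW23], which are general data structures.

## 2 Preliminaries and Notations

Unless stated otherwise, $\epsilon,\delta\in(0,\frac12]$. The letter $C$ and asymptotic notation hide constants that depend only on the architecture, and $\widetilde O$ also hides powers of $\log\frac1{\epsilon\delta}$. We write $\oplus$ for concatenation. The arc-cosine kernels [CS09] are
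$$\kappa_0(\alpha)=1-\frac{\arccos\alpha}{\pi},\qquad \kappa_1(\alpha)=\frac{\sqrt{1-\alpha^2}}{\pi}+\alpha\kappa_0(\alpha).$$
Both are increasing on $[-1,1]$ and have nonnegative Taylor coefficients summing to $1$. The coefficients $b_k$ of $\kappa_0$ satisfy $b_0=\frac12$ and $b_k\asymp k^{-3/2}$ for odd $k$. We also use
$$\max(0,\alpha)\le\kappa_1(\alpha)\le\tfrac{1+\alpha}2,\qquad 1-\kappa_0(\alpha)\le\sqrt{\tfrac{1-\alpha}2}.\tag{1}$$

**Definition 2.1 (Tame kernel).** Let $\mathbb S\subset\mathbb R^M$ be a product of unit spheres. A kernel $F$ on $\mathbb S$ is *tame* if
$$F(\xi,\xi')=\sum_{\mathbf m\in\mathbb N^M}\gamma_{\mathbf m}\,\xi^{\mathbf m}\xi'^{\mathbf m},\qquad\gamma_{\mathbf m}\ge0,$$
and there is a constant $C_0$ with $\sum_{|\mathbf m|\ge k}\gamma_{\mathbf m}\xi^{2\mathbf m}\le C_0/\sqrt{k+1}$ for all $k\ge0$ and $\xi\in\mathbb S$.

### 2.1 Sketching Background

A *hashing matrix* with $s_0$ rows has a single $1$ in each column, in a uniformly random row, independently across columns.

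**Lemma 1.** Fix vectors $a,a'$.

1. If $S$ is a hashing matrix, then $\mathbb E|\langle Sa,Sa'\rangle-\langle a,a'\rangle|\le\|a\|_1\|a'\|_1/s_0$.
2. Let $0<\gamma\le1$. If $S$ has i.i.d. $\mathcal N(0,1/s_0)$ entries and $s_0\ge C\gamma^{-2}\log\frac1\delta$, then $|\langle Sa,Sa'\rangle-\langle a,a'\rangle|\le\gamma\|a\|_2\|a'\|_2$ with probability at least $1-\delta$.

In the first part, the error is the sum of $a_ia'_{i'}$ over colliding pairs $i\ne i'$. The second part is the Johnson–Lindenstrauss lemma. Our main tool is the next lemma, proved in Appendix A.

**Lemma 2 (Sparse factorization).** Let $F$ be tame and $\eta\in(0,\frac12]$. There are a set $I$ of size $\eta^{-O(1)}$, a deterministic map $\phi:\mathbb S\to\mathbb R^I$, and $\Lambda=O(\log^C\frac1\eta)$ such that:

1. $|\langle\phi(\xi),\phi(\xi')\rangle-F(\xi,\xi')|\le\eta$ for all $\xi,\xi'$.
2. $\phi(\xi)$ has at most $\Lambda$ nonzero entries. They can be computed in $\Lambda^{O(1)}$ arithmetic operations from a table of size $\eta^{-O(1)}$.
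3. For every axis-parallel cube $\mathcal B$ of side $\rho\in[\eta^2,1]$, there is a set $H(\mathcal B)\subseteq I$ of size at most $\Lambda$ with $\sum_{i\notin H(\mathcal B)}\phi_i(\xi)^2\le C\rho$ for all $\xi\in\mathcal B\cap\mathbb S$.

**Definition 2.2 (Local sketch).** Given $X\subseteq\mathbb S$, a scale $\rho$ and a random matrix $S$, take $\phi$ from Lemma 2 with $\eta=\epsilon\delta/C$. Cover $X$ by as few cubes of side $\rho$ as possible, and let $H$ be the union of their sets $H(\mathcal B)$. Put
$$\psi(\xi):=\phi_H(\xi)\oplus S\,\phi_{I\setminus H}(\xi).$$

## 3 Fully Connected Neural Tangent Kernel

### 3.1 ReLU-NTK

**Definition 3.1** ([BM19, Zan21])**.** Let $\Sigma^{(0)}(\alpha)=K^{(0)}(\alpha)=\alpha$, and for $h\ge1$,
$$\Sigma^{(h)}=\kappa_1(\Sigma^{(h-1)}),\qquad K^{(h)}=K^{(h-1)}\kappa_0(\Sigma^{(h-1)})+\Sigma^{(h)}.$$
The depth-$L$ NTK is $\Theta_{ntk}(y,z)=\|y\|\|z\|K^{(L)}\big(\frac{\langle y,z\rangle}{\|y\|\|z\|}\big)$.

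**Lemma 3.** For $L\ge2$, the kernel $K^{(L)}(\langle\xi,\xi'\rangle)$ on the unit sphere of $\mathbb R^d$ is tame and is at least $1/C$.

The proof is in Appendix B.

### 3.2 NTK Sketch

Our sketch is $\Psi(x)=\|x\|\,\psi(x/\|x\|)$, with $X$ the unit sphere.

**Theorem 1.** Fix $d\ge2$ and $L\ge2$, and let $s_{ntk}=\min\{1/\delta,\ \epsilon^{-2(d-1)/(d+1)}\}$. There is an $(\epsilon,\delta)$-map for $\Theta_{ntk}$ of dimension $\widetilde O(s_{ntk})$, and every such map has dimension $\Omega(s_{ntk})$.

The upper bound is proved in Appendix C and the lower bound in Appendix D.

## 4 Convolutional Neural Tangent Kernel

### 4.1 ReLU-CNTK

Let $q=2r+1\ge3$, $\mathcal Q=\{-r,\dots,r\}^2$ and $\Omega=[d_1]\times[d_2]$. An image $x$ assigns $x_u\in\mathbb R^c$ to each $u\in\Omega$. We use zero padding: every array vanishes when an index lies outside $\Omega$. The *window* at $u$ is the restriction of $x$ to $u+\{-rL,\dots,rL\}^2$. It has $R$ entries.

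**Definition 4.1** ([ADH+19], in the form of [Zan21])**.** For an image $y$, let $\nu^{(0)}_u=q\|y_u\|$ and $(\nu^{(h)}_u)^2=q^{-2}\sum_{a\in\mathcal Q}(\nu^{(h-1)}_{u+a})^2$. Define $\nu'$ in the same way from $z$. Let $\Gamma^{(0)}_{uv}=\langle y_u,z_v\rangle$ and $\Pi^{(0)}=0$. For $1\le h\le L$, put
$$A^{(h)}_{uv}=\frac{\sum_a\Gamma^{(h-1)}_{u+a,v+a}}{\nu^{(h)}_u\nu'^{(h)}_v},\qquad\Gamma^{(h)}_{uv}=\frac{\nu^{(h)}_u\nu'^{(h)}_v}{q^2}\kappa_1(A^{(h)}_{uv}),\qquad\dot\Gamma^{(h)}_{uv}=\frac{\kappa_0(A^{(h)}_{uv})}{q^2},$$
with $0/0=0$. With entrywise products, let
$$\Pi^{(h)}_{uv}=\sum_a\big[\Pi^{(h-1)}\dot\Gamma^{(h)}+\Gamma^{(h)}\big]_{u+a,v+a}\quad(h<L),\qquad\Pi^{(L)}=\Pi^{(L-1)}\dot\Gamma^{(L)}.$$
The CNTK with global average pooling is $\Theta_{cntk}(y,z)=\sum_{u,v}\Pi^{(L)}_{uv}$. We omit the factor $|\Omega|^{-2}$, which does not affect relative error.

In this notation, $\Psi$ is pooled if $\Psi(x)=\sum_u\psi_u(x)$, where $\psi_u$ depends only on the window at $u$ and $\psi_u(tx)=t\psi_u(x)$ for $t\ge0$.

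**Lemma 4.** Let $L\ge3$. There is a tame kernel $F$, and there are functions $w_u(x)\ge0$ and $\xi_u(x)\in\mathbb S$ of the window at $u$, positively homogeneous of degrees $1$ and $0$, such that:

1. $\Theta_{cntk}(y,z)=\sum_{u,v}w_u(y)\,w_v(z)\,F(\xi_u(y),\xi_v(z))$.
2. $\Theta_{cntk}(y,z)\ge W(y)W(z)/(2\pi q^4)$, where $W(x)=\sum_uw_u(x)$.
3. For $0<\rho\le1$, the set $X$ of all points $\xi_u(x)$ is covered by $C\rho^{-(R-1)}$ cubes of side $\rho$.

The proof is in Appendix B. We assume $L\ge3$ because the second part fails at $L=2$ for large constant images of opposite signs.

### 4.2 CNTK Sketch

Our sketch is the pooled map $\Psi(x)=\sum_uw_u(x)\,\psi(\xi_u(x))$. Define
$$s_1=(\epsilon\delta)^{-(R-1)/R},\qquad s_2=\epsilon^{-2(R-1)/(R+1)}.$$

**Theorem 2.** Fix $L\ge3$, $q$ and $c$. For every image size, $\Theta_{cntk}$ has pooled $(\epsilon,\delta)$-maps of dimensions $\widetilde O(s_1)$ and $\widetilde O(s_2)$. The first can be evaluated in $\widetilde O(d_1d_2+s_1)$ arithmetic operations, given a data-independent table of size $(\epsilon\delta)^{-O(1)}$.

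This theorem is proved in Appendix C.

### 4.3 Lower Bounds

Divide the image into disjoint square *slots* of side $6rL+1$, ignoring leftover pixels.

**Theorem 3.** Fix $L\ge3$, $q$ and $c$, and suppose that there are at least $\epsilon^{-2}$ slots. Let $\Psi$ be an $(\epsilon,\delta)$-map for $\Theta_{cntk}$ of dimension $s$.

1. For every fixed $\delta<1$, $s=\Omega_\delta(\epsilon^{-(R-1)/R})$. Here $1/\epsilon$ slots suffice, and the two images may use different maps.
2. $s=\Omega(\min\{1/\delta,s_2\})$.
3. If $\Psi$ is pooled, then $s=\Omega(\min\{s_1,s_2\}/\log\frac1\epsilon)$.

The last theorem lets the number of channels grow. It identifies a sense in which the exponent of [Zan21] is optimal.

**Theorem 4.** Fix $L\ge3$, $q$ and an even $k\ge2$. Let $c\to\infty$, $\epsilon=c^{-(k+1)/2}$ and $\delta=1/c$. For a suitable image size $c^{O_k(1)}$, every pooled $(\epsilon,\delta)$-map has dimension at least $(1-o(1))\binom ck$. Consequently, pooled maps admit no dimension bound $O((c/\delta)^a\epsilon^{-\gamma})$ with constants $a$ and $\gamma<2$.

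Both theorems are proved in Appendix D.

## References

[ABI86] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

[ADH+19] S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS 2019.

[Alo09] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.

[ASYM16] H. Avron, V. Sindhwani, J. Yang, M. Mahoney. Quasi-Monte Carlo feature maps for shift-invariant kernels. *JMLR*, 2016.

[BD22] M. Bachmayr, A. Djurdjevac. Multilevel representations of isotropic Gaussian random fields on the sphere. arXiv:2011.06987.

[BM19] A. Bietti, J. Mairal. On the inductive bias of neural tangent kernels. NeurIPS 2019.

[BS67] M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 1967.

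[CM05] G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 2005.

[CS09] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS 2009.

[DFGS17] A. Daniely, R. Frostig, V. Gupta, Y. Singer. Random features for compositional kernels. arXiv:1703.07872.

[HZL+22] I. Han, A. Zandieh, J. Lee, R. Novak, L. Xiao, A. Karbasi. Fast neural kernel embeddings for general activations. NeurIPS 2022.

[JGH18] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.

[LLW23] Y. Li, H. Lin, D. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. SODA 2023.

[MESK22] T. Müller, A. Evans, C. Schied, A. Keller. Instant neural graphics primitives with a multiresolution hash encoding. *ACM Trans. Graph.*, 2022.

[Mon93] S. Montgomery-Smith. Comparison of sums of independent identically distributed random vectors. *Probab. Math. Statist.*, 1993.

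[MSW26] S. Mahabadi, S. Silwal, T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[PR93] R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.

[RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS 2007.

[SSO21] F. Schäfer, T. Sullivan, H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.*, 2021.

[WDL+09] K. Weinberger, A. Dasgupta, J. Langford, A. Smola, J. Attenberg. Feature hashing for large scale multitask learning. ICML 2009.

[Zan21] A. Zandieh. Learning with neural tangent kernels in near input sparsity time. arXiv:2104.00415.

[ZHA+21] A. Zandieh, I. Han, H. Avron, N. Shoham, C. Kim, J. Shin. Scaling neural tangent kernels via sketching and random features. NeurIPS 2021.

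## A Sparse Factorization of Tame Kernels

**Proof of Lemma 2.** Let $K=\lceil(2C_0/\eta)^2\rceil$ and $\Phi(\xi)=(\sqrt{\gamma_{\mathbf m}}\,\xi^{\mathbf m})_{|\mathbf m|<K}$. This vector has at most $K^M$ coordinates and norm at most $\sqrt{C_0}$. By tameness and Cauchy–Schwarz, $\langle\Phi(\xi),\Phi(\xi')\rangle$ is within $\eta/2$ of $F(\xi,\xi')$.

*Monomials are concentrated.* Let $g_0(t)=e^{-t^2/2}$, and let $g_m(t)=(t/\sqrt m)^me^{(m-t^2)/2}$ for $m\ge1$. The inequality $\ln x\le x-1$ gives the first bound below. The second follows from $|g_m(t)|=g_m(|t|)e^{(\operatorname{Im}t)^2}$.
$$|g_m(t)|\le e^{-(|t|-\sqrt m)^2/2}\quad(t\in\mathbb R),\qquad|g_m(t)|\le e^{(\operatorname{Im}t)^2}\quad(t\in\mathbb C).\tag{2}$$

Fix $\mathbf m$. For a coordinate $i$, let $k_i$ be the total degree of $\mathbf m$ on the sphere containing $i$. Define $\zeta\in\mathbb S$ by $\zeta_i=\sqrt{m_i/k_i}$, using the first basis vector on spheres of degree zero. On each sphere, $\sum_i(m_i-k_i\xi_i^2)=0$. The exponentials therefore cancel in
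$$e_{\mathbf m}(\xi):=\prod_{i=1}^Mg_{m_i}(\sqrt{k_i}\,\xi_i)=\xi^{\mathbf m}/\zeta^{\mathbf m}.$$
Thus $\Phi_{\mathbf m}(\xi)=a_{\mathbf m}e_{\mathbf m}(\xi)$, where $a_{\mathbf m}^2=\gamma_{\mathbf m}\zeta^{2\mathbf m}\le F(\zeta,\zeta)\le C_0$.

*Cells.* Let $j_i\ge0$ be the least integer with $\sqrt{k_i}\le2^{j_i}$, and let $\ell_i=\lfloor2^{j_i}\zeta_i\rfloor$. Group the multi-indices into *cells* according to the triple $(\mathbf j,\boldsymbol\ell,\mathbf m\bmod2)$. Fix $\tau\ge2$. A cell is *active* at $\xi$ if all its local coordinates
$$t_i:=2^{j_i}|\xi_i|-\ell_i$$
lie in $[-\tau,\tau]$.

Suppose that the cell of $\mathbf m$ is inactive, say $|t_i|>\tau$. Then $j_i\ge1$, so $\sqrt{k_i}>2^{j_i-1}$ and $\big|\sqrt{k_i}|\xi_i|-\sqrt{m_i}\big|\ge(\tau-1)/2$. By (2), $|e_{\mathbf m}(\xi)|\le e^{-(\tau-1)^2/8}$.

Suppose that it is active. Up to a sign shared by the whole cell,
$$e_{\mathbf m}(\xi)=\prod_if_i(t_i),\qquad f_i(t)=g_{m_i}\big(\sqrt{k_i}\,2^{-j_i}(\ell_i+t)\big).$$
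By (2), $|f_i|\le1$ on the real line and $|f_i|\le e^{4\tau^2}$ on the circle $|t|=2\tau$. Let $n=\lceil8\tau^2\rceil+1$. By Cauchy's estimate, the first $n$ Taylor terms of $f_i$ at $0$ approximate it on $[-\tau,\tau]$ within $2^{1-n}e^{4\tau^2}\le e^{-\tau^2}$. Replacing all $M$ factors by these polynomials changes the product by at most $2^Me^{-\tau^2}$.

Obtain $\widetilde\Phi$ from $\Phi$ by making this replacement in active cells and setting inactive cells to zero. Then
$$\|\widetilde\Phi(\xi)-\Phi(\xi)\|\le\sqrt{C_0K^M}\;2^Me^{-(\tau-1)^2/8}\le\frac{\eta}{4\sqrt{C_0}+2}\tag{3}$$
for some $\tau=O(\sqrt{\log(1/\eta)})$. Inner products change by at most $\eta/2$.

*Compression.* The block of $\widetilde\Phi(\xi)$ in an active cell is $\pm Y\mathbf t$. Here $Y$ is a fixed matrix, and $\mathbf t=\bigotimes_i(1,t_i,\dots,t_i^{n-1})$ has $n^M$ entries. Define the corresponding block of $\phi(\xi)$ as $\pm(Y^\top Y)^{1/2}\mathbf t$, and let inactive blocks be zero. Inner products within each cell are unchanged, which proves part 1.

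There are $O(\log^MK)$ choices of $\mathbf j$. For each of them, at most $(4\tau+4)^M$ cells are active at $\xi$, and they can be listed from $\xi$. Storing the matrices $(Y^\top Y)^{1/2}$ proves part 2.

For part 3, let $H(\mathcal B)$ consist of the coordinates of those cells that are active somewhere in $\mathcal B$ and have $2^{j_i}\le1/\rho$ for all $i$. For these cells, $2^{j_i}|\xi_i|$ varies by at most $1$ on $\mathcal B$, so the same count applies. Any other cell that is active in $\mathcal B$ has $k_i>1/(4\rho^2)$ for some $i$. By tameness, such cells contribute at most $2C_0\rho$ to $\|\Phi(\xi)\|^2$. By (3), they contribute at most $(\sqrt{2C_0\rho}+\eta)^2\le C\rho$ to $\|\phi(\xi)\|^2$. ∎

## B ReLU-NTK and ReLU-CNTK: Expressions and Main Properties

We use the following test. Suppose that $F$ is a power series with nonnegative coefficients in the variables $t_i=\xi_i\xi'_i$. Let $F_\theta(\xi)$ be its value at $t_i=\theta\xi_i^2$. If
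$$F_1(\xi)\le C\quad\text{and}\quad F_1(\xi)-F_\theta(\xi)\le C\sqrt{1-\theta}\qquad(0\le\theta\le1),\tag{4}$$
then $F$ is tame. Indeed, for $k\ge1$ take $\theta=1-1/k$, and note that $1-\theta^{|\mathbf m|}\ge1-1/e$ whenever $|\mathbf m|\ge k$.

**Proof of Lemma 3.** The Taylor coefficients of $K^{(L)}$ are nonnegative. By (1), $\Sigma^{(h)}(\theta)\ge\theta$ and $\kappa_0(\Sigma^{(h)}(\theta))\ge1-\sqrt{1-\theta}$. Induction on $h$ gives (4).

For the lower bound, write $\alpha=-\cos\omega$ with $0\le\omega\le\pi/2$. Then $\alpha\kappa_0(\alpha)=-\omega\cos\omega/\pi\ge-\pi/16$, since $\cos\omega\le\pi/2-\omega$. Hence $K^{(1)}\ge-\pi/16$ on $[-1,1]$. For $h\ge2$ we have $\Sigma^{(h)}\ge\kappa_1(0)=1/\pi$. So $K^{(2)}\ge1/\pi-\pi/16>0$, and $K^{(h)}\ge1/\pi$ for $h\ge3$. ∎

**Proof of Lemma 4.** Given $x$, define the unit vectors
$$\xi^{(0)}_u=\frac{x_u}{\|x_u\|},\qquad\xi^{(h)}_u=\Big(\frac{\nu^{(h-1)}_{u+a}}{q\,\nu^{(h)}_u}\Big)_{a\in\mathcal Q}\quad(h\ge1).$$
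If a denominator vanishes, use the first basis vector. Let $\xi_u(x)$ list the vectors $\xi^{(h)}_{u+b}$ for $0\le h\le L$ and $\|b\|_\infty\le r(L-h)$. This defines $\mathbb S$. Put $w_u(x)=\nu^{(L)}_u/q$.

For arbitrary $\xi,\xi'\in\mathbb S$, let $t$ be their entrywise product, and define
$$B^{(0)}_b=\sum_lt^{(0)}_{b,l},\qquad A^{(h)}_b=\sum_at^{(h)}_{b,a}B^{(h-1)}_{b+a},\qquad B^{(h)}_b=\kappa_1(A^{(h)}_b),$$
$$T^{(1)}_b=0,\qquad T^{(h)}_b=\sum_at^{(h)}_{b,a}\big[T^{(h-1)}\kappa_0(A^{(h-1)})+B^{(h-1)}\big]_{b+a}.$$
Set $A=A^{(L)}_0$, $T=T^{(L)}_0$ and $F=T\kappa_0(A)$.

All of these are power series in $t$ with nonnegative coefficients. They converge absolutely because $\sum_i|t_i|\le1$ on each sphere. At $t_i=\xi_i^2$ we have $A^{(h)}_b=1$ and $T^{(h)}_b=h-1$. At $t_i=\theta\xi_i^2$, (1) gives $A^{(h)}_b,B^{(h)}_b\ge\theta^{h+1}$, and hence $\kappa_0(A^{(h)}_b)\ge1-C\sqrt{1-\theta}$. Induction gives (4), so $F$ is tame.

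*Part 1.* Take $\xi=\xi_u(y)$ and $\xi'=\xi_v(z)$. For pixels in $\Omega$, we have $\nu^{(h-1)}_{u+a}=q\,\nu^{(h)}_u\xi^{(h)}_{u,a}$. Induction on $h$ then shows
$$\Gamma^{(h)}_{u+b,v+b}=q^{-2}\nu^{(h)}_{u+b}\nu'^{(h)}_{v+b}B^{(h)}_b,\qquad\Pi^{(h-1)}_{u+b,v+b}=\nu^{(h)}_{u+b}\nu'^{(h)}_{v+b}T^{(h)}_b.$$
It also shows that $A^{(h)}_{u+b,v+b}=A^{(h)}_b$ whenever both norms are nonzero. Therefore $\Pi^{(L)}_{uv}=w_u(y)w_v(z)F(\xi,\xi')$.

*Part 2.* Since $\kappa_0,\kappa_1\ge0$, every $\Pi^{(h)}$ is nonnegative, and $A^{(h)}\ge0$ for $h\ge2$. As $L\ge3$,
$$\Pi^{(L)}_{uv}\ge\frac{\Gamma^{(L-1)}_{uv}}{2q^2}\ge\frac{\nu^{(L-1)}_u\nu'^{(L-1)}_v}{2\pi q^4}.$$
Sum over $u,v$, and use $W(y)\le q^{-2}\sum_{u,a}\nu^{(L-1)}_{u+a}\le\sum_u\nu^{(L-1)}_u$.

*Part 3.* A window can overlap the border of $\Omega$ in $O(1)$ ways; fix one. The square of each coordinate of $\xi_u(x)$ is a ratio of quadratic forms in the window. Its sign is fixed or is the sign of a window entry. Consequently, the signs of $O(1/\rho)$ polynomials of degree at most two locate $\xi_u(x)$ within a cube of side $\rho$. These polynomials are the window entries, the denominators, and the forms $\text{numerator}-(l\rho)^2\cdot\text{denominator}$ for integers $0\le l\le1/\rho$.

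By homogeneity, we may scale a nonzero window so that one entry is $\pm1$. This leaves $R-1$ variables. For fixed $D$, any $m$ polynomials of bounded degree in $D$ variables have $O(m^D)$ sign patterns in $\{-,0,+\}^m$ [PR93]. Part 3 follows. ∎

## C NTK and CNTK Sketch: Claims and Invariants

**Proof of Theorem 2.** Let $\varphi(x)=\sum_uw_u(x)\phi(\xi_u(x))$. By Lemmas 2 and 4,
$$|\langle\varphi(y),\varphi(z)\rangle-\Theta_{cntk}(y,z)|\le\eta\,W(y)W(z)\le\tfrac\epsilon2\,\Theta_{cntk}(y,z),$$
and $|H|\le C\Lambda\rho^{-(R-1)}$. The triangle inequality and parts 2 and 3 of Lemma 2 give
$$\|\varphi_{I\setminus H}(x)\|_2\le\sqrt{C\rho}\;W(x),\qquad\|\varphi_{I\setminus H}(x)\|_1\le\sqrt{C\Lambda\rho}\;W(x).$$
Since $\Psi(x)=\varphi_H(x)\oplus S\varphi_{I\setminus H}(x)$, it remains to bound the error caused by $S$.

First let $\rho=(\epsilon\delta)^{1/R}$, and let $S$ be a hashing matrix. By Lemma 1 and Lemma 4(2), the expected absolute error is at most $C\Lambda\rho\,\Theta_{cntk}(y,z)/s_0$. For $s_0=O(\Lambda\rho/(\epsilon\delta))$, Markov's inequality bounds the error by $\frac\epsilon2\Theta_{cntk}(y,z)$ with probability at least $1-\delta$. Both $|H|$ and $s_0$ are $O(\Lambda s_1)$. Each pixel changes at most $\Lambda$ output coordinates, which gives the runtime.

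Next let $\rho=\epsilon^{2/(R+1)}$, and let $S$ be Gaussian. Apply Lemma 1 with $\gamma=\epsilon/(C\rho)$. Then $s_0=O(s_2\log\frac1\delta)$ suffices, and $|H|=O(\Lambda s_2)$. ∎

**Proof of Theorem 1, upper bound.** By Lemma 3, the argument above applies with a single pixel and $R=d$. The Gaussian version has dimension $\widetilde O(\epsilon^{-2(d-1)/(d+1)})$.

For the other bound, take $\rho=1$ and a hashing matrix with $\lceil\Lambda^2/\delta\rceil$ rows. The hashing error vanishes unless a coordinate in the support for $y$ collides with a different coordinate in the support for $z$. There are at most $\Lambda^2$ such pairs, so this has probability at most $\delta$. ∎

## D Lower Bounds: Hard Images and Proofs

Call images $x_1,\dots,x_N$ *separated* if no window meets the supports of two of them. Write $G_{ij}=\Theta(x_i,x_j)$. For separated images and $\sigma\in\mathbb R_{\ge0}^N$, Lemma 4(1) gives
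$$\Theta_{cntk}\Big(\sum_i\sigma_ix_i,\;x_j\Big)=(G\sigma)_j.\tag{5}$$
Likewise, a pooled map satisfies $\Psi(\sum_i\sigma_ix_i)=\sum_i\sigma_i\Psi(x_i)$.

**Lemma 5 (Hard images).** If there are at least $N$ slots, then there are separated images with $0\le G_{ij}\le1$ and $G\succeq\lambda\,\mathrm{Id}$, where $\lambda=N^{-1/(R-1)}/C$. For the NTK, there are $N$ vectors with the same bounds on $G$ and $R=d$.

*Proof.* Let $\rho=1/\lceil N^{1/(R-1)}\rceil$. Choose distinct points $p_1,\dots,p_N\in\{1\}\times[1,2]^{R-1}$ on a grid of spacing $\rho$. View $p_i$ as a tile of the size of a window. Let $x_i$ contain this tile in the center of slot $i$ and vanish elsewhere. A window that meets a tile lies inside its slot, so the images are separated. Also $0\le G_{ij}\le C$. After a common rescaling, it suffices to prove $G\succeq(\rho/C)\,\mathrm{Id}$.

We first bound the correlation $A$ of two nonzero windows $p,p'$ contained in $\Omega$. Put
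$$\Delta^{(h)}_{uv}=(\nu^{(h)}_u)^2+(\nu'^{(h)}_v)^2-2\nu^{(h)}_u\nu'^{(h)}_vA^{(h)}_{uv}.$$
Then $\Delta^{(1)}_{uv}=\sum_a\|y_{u+a}-z_{v+a}\|^2$. The upper bound on $\kappa_1$ in (1) gives
$$\Delta^{(h)}_{uv}\ge\frac1{2q^2}\sum_a\Delta^{(h-1)}_{u+a,v+a}\qquad(h\ge2).$$
So $\Delta^{(L)}\ge\|p-p'\|^2/C$. Apply this after scaling both windows to have $\nu^{(L)}=1$. For $p=p_j$, whose entries are bounded, we obtain
$$1-A\ge\operatorname{dist}(p_j,\mathbb Rp')^2/C.$$

An off-center window $p'$ of a tile has a zero entry, so this distance is at least $1$. If $p'=p_i$, the first coordinate gives $|1-t|\le\|p_j-tp_i\|$ for every real $t$. Hence $\|p_j-p_i\|\le(1+2\sqrt R)\|p_j-tp_i\|$. Since $A\ge0$, we conclude that $A^k\le e^{-k/C}$ in the first case and $A^k\le e^{-k\|p_i-p_j\|^2/C}$ in the second.

Now expand $F=\sum_kb_kTA^k$. Each kernel $TA^k$ is positive semidefinite; let $\chi$ be a feature map for it. Put
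$$\mathbf a_i=\sum_uw_u(x_i)\chi(\xi_u(x_i)),\qquad\mathbf c_j=\chi(\xi_{u_j}(x_j)),$$
where $u_j$ is the center of slot $j$. We have $|T|\le L-1$ and $w_{u_j}(x_j)\ge1$. Each $\mathbf a_i$ has $O(1)$ nonzero terms, all of bounded weight.

The matrix $(\langle\mathbf a_i,\mathbf c_j\rangle)$ is therefore a diagonal matrix with entries at least $1$, plus a matrix whose absolute row and column sums are at most
$$C\sum_{l\in\mathbb Z^{R-1}\setminus\{0\}}e^{-k\rho^2\|l\|^2/C}+CNe^{-k/C}.$$
As $N\le\rho^{-(R-1)}$, this is at most $\frac12$ for all $k\ge k_0$, where $k_0=O(\rho^{-2})$. The same estimate bounds the Gram matrix of the $\mathbf c_j$. Thus, for every $\sigma\in\mathbb R^N$,
$$\Big\langle\sum_i\sigma_i\mathbf a_i,\sum_j\sigma_j\mathbf c_j\Big\rangle\ge\tfrac12\|\sigma\|^2,\qquad\Big\|\sum_j\sigma_j\mathbf c_j\Big\|^2\le C\|\sigma\|^2.$$
By Cauchy–Schwarz, $\|\sum_i\sigma_i\mathbf a_i\|^2\ge\|\sigma\|^2/C$. Summing over $k\ge k_0$, and using $\sum_{k\ge k_0}b_k\ge\rho/C$, proves the claim.

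For the NTK, take $x_i=p_i/\|p_i\|$. The series $K^{(L)}(\alpha)-2^{1-L}\alpha\kappa_0(\alpha)$ has nonnegative coefficients, and $0\le\langle x_i,x_j\rangle\le1-\|p_i-p_j\|^2/C$. By the same row-sum estimate, $(\langle x_i,x_j\rangle^{k+1})\succeq\frac12\mathrm{Id}$ for $k\ge k_0$. Sum over $k$ as before. ∎

Below, $E_{ij}=\langle\Psi(x_i),\Psi(x_j)\rangle-G_{ij}$. The matrix $G+E$ has rank at most $s$. By the Eckart–Young theorem, every $J\subseteq[N]$ satisfies
$$\|E_{JJ}\|_F^2\ge(|J|-s)\lambda^2.\tag{6}$$
In each proof we take the largest $N$ meeting the stated conditions. If there is none, the claimed bound follows from $s\ge1$.

**Proof of Theorem 3(1).** Let $\theta=1-\delta$, and fix an integer $Q$ with $\sqrt Q\ge(22/\theta)4^{1/\theta}$. Require $\epsilon QN\le\lambda$. This allows $N=\Omega_\delta(\epsilon^{-(R-1)/R})$.

For $\sigma\in[Q]^N$, let $y_\sigma=\sum_i\sigma_ix_i$. By (5), a successful estimate for the pair $(y_\sigma,x_j)$ is within $\lambda$ of $(G\sigma)_j$. Fix the randomness so that at least a $\theta$ fraction of these pairs succeed. At least a $\theta/2$ fraction of the vectors $\sigma$ then succeed for $n:=\lceil\theta N/2\rceil$ or more indices $j$.

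By averaging, we can fix a set $J$ of size $n$ and the entries of $\sigma$ outside $J$ so that at least $(\theta/2)2^{-N}Q^n$ choices of $\sigma_J$ succeed on all of $J$. The estimates on $J$ lie in a fixed subspace of dimension at most $s$. Since $\|G_{JJ}^{-1}\|\le1/\lambda$, all these $\sigma_J$ lie within distance $\sqrt n$ of a fixed affine subspace of dimension at most $s$.

Their projections onto this subspace lie in a ball of radius $Q\sqrt n/2$, which is covered by $(Q+1)^s$ balls of radius $\sqrt n$. A ball of radius $2\sqrt n$ in $\mathbb R^n$ contains at most $(2.5\sqrt{2\pi e})^n\le11^n$ integer points, by a volume comparison. Therefore
$$(\theta/2)\,2^{-N}Q^n\le(Q+1)^s\,11^n.$$
Since $2^N\le4^{n/\theta}$, our choice of $Q$ gives $Q^{n/2}\le(Q+1)^s$. Hence $s\ge n/4$. Nothing in the argument required the two images to use the same map. ∎

**Proof of Theorem 3(2) and of the lower bound in Theorem 1.** Require $N\le1/(2\delta)$ and $N\epsilon^2\le\lambda^2/2$. This allows $N=\Omega(\min\{1/\delta,s_2\})$. Some realization of $\Psi$ fails on at most $\delta N^2\le N/2$ pairs $(x_i,x_j)$. Delete one index from each failing pair. The remaining set $J$ has $|J|\ge N/2$ and $\|E_{JJ}\|_F^2\le|J|^2\epsilon^2\le|J|\lambda^2/2$. By (6), $s\ge N/4$. ∎

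For a pooled map, one large error also spoils the estimate for most images that contain the offending tile. The next lemma makes this precise. Let $\pi_j(t)$ be the fraction of indices $i$ with $|E_{ij}|>t$. Let $\ell=O(\log\frac1\epsilon)$ be the number of powers of two in $[1,1/\epsilon]$. For $0<\beta\le1$, call $j$ *$\beta$-regular* if $\pi_j(60\epsilon m)<\beta/m$ for each of these powers $m$.

**Lemma 6.** Let $\Psi$ be a pooled $(\epsilon,\delta)$-map, and let the $x_i$ be separated with $G_{ij}\le1$. Each $j$ is $\beta$-regular with probability at least $1-18\ell\delta/\beta$.

*Proof.* We use the following inequality [Mon93]: the partial sums $S_l$ of i.i.d. variables satisfy
$$\Pr\big[\max_{l\le m}|S_l|>t\big]\le9\Pr\big[|S_m|>t/30\big].$$
Draw $i_1,\dots,i_m$ independently and uniformly. The error of $\Psi$ on the pair $(\sum_lx_{i_l},x_j)$ is $S_m=\sum_lE_{i_lj}$, and the kernel value is at most $m$. Hence $\Pr[|S_m|>\epsilon m]\le\delta$.

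Condition on $\Psi$. A summand of magnitude greater than $60\epsilon m$ forces some partial sum to have magnitude greater than $30\epsilon m$. Such a summand occurs with probability
$$1-(1-\pi_j(60\epsilon m))^m\ge\tfrac12\min\{1,m\,\pi_j(60\epsilon m)\}.$$
Averaging over $\Psi$ gives $\mathbb E\min\{1,m\,\pi_j(60\epsilon m)\}\le18\delta$. Apply Markov's inequality and a union bound over $m$. ∎

**Proof of Theorem 3(3).** Put $\beta=36\ell\delta$. If $\beta>1$, the claim follows from part 1 with $\delta=\frac12$. Otherwise, require
$$N\epsilon\beta\le\lambda/C_1,\qquad N\epsilon^2\le\lambda^2/C_1$$
for a large constant $C_1$. This allows $N=\Omega(\min\{s_1,s_2\}/\ell)$.

By Lemma 6, some realization of $\Psi$ has a set $J$ of at least $N/2$ indices that are $\beta$-regular. Let $m_0\ge1$ be the least power of two that is at least $N\beta$. Then $m_0\le1/\epsilon$. For $j\in J$ we have $\pi_j(60\epsilon m_0)<1/N$, so no entry of column $j$ exceeds $60\epsilon m_0$ in magnitude. Summing over powers of two $m<m_0$,
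$$\sum_iE_{ij}^2\le N(60\epsilon)^2+N\sum_{m<m_0}(120\epsilon m)^2\frac\beta m=O\big(N\epsilon^2+(N\epsilon\beta)^2\big)\le\frac{\lambda^2}2.$$
By (6), $s\ge|J|/2\ge N/4$. ∎

**Proof of Theorem 4.** Here constants may depend on $L,q,k$, but not on $c$. Let $t=2k+2$. Take a $kt$-wise independent multiset $p_1,\dots,p_N\in\{\pm1\}^c$ with $N=c^{O(1)}$ [ABI86]. Let $x_i$ have a single nonzero pixel, proportional to $p_i/\sqrt c$, in the center of slot $i$. After a common scaling,
$$G_{ij}=f(\alpha),\qquad\alpha=\langle p_i,p_j\rangle/c,\qquad f(1)=1,$$
where $f$ does not depend on $c$.

Each $A^{(1)}_{uv}$ equals $\alpha$ or $0$, so the Taylor coefficients $f_l$ of $f$ are nonnegative. For the two central windows, $A$ has a positive linear coefficient, and $T-A$ has nonnegative coefficients. Since $k$ is even, the product $T\kappa_0(A)$ shows that $f_k>0$.

Expectations below are over uniform indices. Let $\mathcal V$ be the span of the $\binom ck$ orthonormal functions $\chi_U(i)=\prod_{l\in U}(p_i)_l$ with $|U|=k$. Expanding $f$ shows that every $h:[N]\to\mathbb R$ satisfies
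$$\mathbb E\,h(i)h(j)G_{ij}\ge f_kc^{-k}\sum_{|U|=k}(\mathbb E\,h\chi_U)^2.\tag{7}$$

By Lemma 6, we can fix $\Psi$ and a set $J$ of $(1-o(1))N$ indices that are $1$-regular and satisfy $\|\Psi(x_j)\|^2\le2$. On $J\times J$ we have $|E_{ij}|\le3$. Summing the regularity bounds over $m$ gives
$$\mathbb E\,\mathbf 1_{J\times J}|E|\le C\epsilon\ell.$$

Let $g_1,\dots,g_n$ be an orthonormal basis of the subspace of those $g\in\mathcal V$ with $\mathbb E\,\mathbf 1_J(i)g(i)\Psi(x_i)=0$. Then $n\ge\binom ck-s$. Put $Z_{ij}=\sum_lg_l(i)g_l(j)$, so that $\mathbb E\,\mathbf 1_{J\times J}Z\,(G+E)=0$ and $\|Z\|_2=\sqrt n$.

A polynomial $g$ of degree $D$ on the Boolean cube satisfies $\|g\|_{t'}\le(t'-1)^{D/2}\|g\|_2$ for $t'\ge2$ [OD14, Theorem 9.21]. The moments we need are preserved by $kt$-wise independence. Hence $\|Z\|_t\le C\sqrt n$ and $\|g_l\|_4\le C$. The second bound gives $\mathbb E\,\mathbf 1_Jg_l^2\ge\frac12$ for large $c$.

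Apply (7) to each $h=\mathbf 1_Jg_l$. The sum on its right side is at least $(\mathbb E\,\mathbf 1_Jg_l^2)^2\ge\frac14$. Hölder's inequality now gives
$$\frac{f_kc^{-k}n}4\le\mathbb E\,\mathbf 1_{J\times J}ZG=-\mathbb E\,\mathbf 1_{J\times J}ZE\le C\sqrt n\,(\epsilon\ell)^{1-1/t}.$$
Since $\epsilon^{1-1/t}=c^{-k/2-1/4}$, we get $n=O(c^{k-1/2}\log^2c)$. Therefore $s\ge(1-o(1))\binom ck$.

Finally, $(c/\delta)^a\epsilon^{-\gamma}=c^{2a+\gamma(k+1)/2}$. If $\gamma<2$, this is $o(c^k)$ for all sufficiently large fixed $k$. ∎
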